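# A Three-Pole Threshold for Consistency of Forgetting Gradient Algorithms for ARMAX Models with I.I.D. Input and Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ding and Chen proved the consistency of two stochastic gradient algorithms for ARMAX models with a constant disturbance, and left open the versions with a fixed forgetting factor $\lambda$. We treat this problem under their positive real conditions, for mutually independent i.i.d. input and noise with zero means and finite positive variances. Consistency means almost sure convergence from every initial estimate. Suppose that the model has no moving average terms and that its poles are three or more distinct points of the unit circle, none equal to 1. Then the algorithms are consistent for every $\lambda\in(0,1)$, although the algorithm without forgetting is not. For every other system they are inconsistent when $\lambda<1$ is close enough to 1. The number three comes from Pólya's threshold for transience of random walks.**

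Keywords: Identification, forgetting factor, strong consistency, unit roots, random walks.

## I. INTRODUCTION

Stochastic gradient (SG) algorithms are cheap but slow. Ding and Chen [1] proved that the residual based and innovation based SG algorithms are consistent for ARMAX models with a disturbance. They assumed persistent excitation, a positive real condition, and $\sum 1/r(t)=\infty$, where $r(t)$ is the accumulated regressor energy. To gain speed they discounted $r(t)$ by a fixed factor, obtaining the forgetting gradient (FG) algorithms, and they left the consistency of these algorithms open. The available theory does not decide the question:

> Consistency theorems for SG algorithms [1]–[4], including the recent weak excitation result [4], concern the undiscounted $r(t)$, for which the total noise energy entering the estimate is finite. Results for nonvanishing gains, such as [5]–[7], give error bounds that do not tend to zero.

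One might therefore expect the FG algorithms never to be consistent. We show that this is false. For i.i.d. input and noise of finite variance, and forgetting factors near 1, we identify all the exceptions. They are the undamped ARX systems with at least three poles, all simple and different from 1.

The reason is as follows. The modes on the unit circle perform a random walk whose dimension $m$ is the number of such poles.

- If $m\le2$, the walk is recurrent, so the gain keeps returning to a fixed level.
- If $m\ge3$, the walk is transient, and $1/r(t)$ behaves like a Robbins–Monro gain of order $1/t$.
- Repeated unit poles, explosive poles and drift make the gain summable.

Even when the gain has the right size, a pole at 1 hides the disturbance, and a stable pole or a moving average term produces a bias.

The closest work on unit roots concerns least squares (LS). Ordinary LS is consistent for scalar autoregressions wherever the poles lie [8], and discounted LS for unstable autoregressions was studied in [9]. We know of no earlier consistency theorem or classification for the FG algorithms with a fixed factor in this setting. Our noise assumption is stronger than the martingale assumption of [1], but we assume neither higher moments nor an excitation condition.

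We borrow the energy identity from [1], [2], the transition matrix from [3], and the splitting of the regressor by poles from [10]. The bias calculation was suggested by Glover's observation [11] that a gradient algorithm with sinusoidal regressors acts as a notch filter.

Section II sets up the problem. Section III proves consistency. Sections IV and V give the converse results. Section VI contains an example and Section VII concludes.

## II. THE PROBLEM FORMULATION

The system is
$$A(z)y(t)=z^{-d}B(z)u(t)+D(z)v(t)+f,\qquad t\ge1,\tag{1}$$
where $z^{-1}$ is the backward shift and
$$A(z)=1+\sum_{i=1}^{n_a}a_iz^{-i},\quad B(z)=\sum_{i=0}^{n_b}b_iz^{-i},\quad D(z)=1+\sum_{i=1}^{n_d}d_iz^{-i}.$$
Equivalently, $y(t)=\varphi_0^{\rm T}(t)\theta+v(t)$, with
$$\begin{aligned}\theta&=[a_1,\dots,a_{n_a},b_0,\dots,b_{n_b},d_1,\dots,d_{n_d},f]^{\rm T},\\ \varphi_0(t)&=[-y(t-1),\dots,-y(t-n_a),u(t-d),\dots,u(t-d-n_b),v(t-1),\dots,v(t-n_d),1]^{\rm T}.\end{aligned}$$
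The *poles* are the roots of $z^{n_a}A(z)$. The orders are those used by the algorithm, so trailing coefficients may vanish.

The FG algorithms of [1], with $0<\lambda<1$, are
$$\hat\theta(t)=\hat\theta(t-1)+\frac{\varphi(t)}{r(t)}e(t),\qquad e(t)=y(t)-\varphi^{\rm T}(t)\hat\theta(t-1),\tag{2}$$
$$r(t)=\lambda r(t-1)+\|\varphi(t)\|^2,\qquad r(0)=1.\tag{3}$$
Here $\varphi(t)$ is $\varphi_0(t)$ with $v$ replaced by
$$q(t)=y(t)-\varphi^{\rm T}(t)\hat\theta(t-1+\iota).$$
The choice $\iota=0$ is the innovation based algorithm and $\iota=1$ is the residual based one. They coincide if $n_d=0$, and $\lambda=1$ gives the SG algorithms. We call an algorithm *consistent* if $\hat\theta(t)\to\theta$ a.s. for every $\hat\theta(0)$.

Put $\tilde\theta=\hat\theta-\theta$, $\xi=q-v$, $r_0(t)=r(t)$ and $r_1(t)=\lambda r(t-1)$. Substitution gives
$$\tilde\theta(t)=\tilde\theta(t-1)+\frac{\varphi(t)q(t)}{r_\iota(t)},\qquad D(z)\xi(t)=-\varphi^{\rm T}(t)\tilde\theta(t-1+\iota).\tag{4}$$

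Let $\zeta(t)=[u(t+1-d),v(t)]^{\rm T}$ and $\mathscr F_t=\sigma(\zeta(1),\dots,\zeta(t))$. We assume throughout:

**(A1)** The vectors $\zeta(t)$, $t\ge1$, are i.i.d. Their two components are independent, with zero means and finite positive variances. The initial vectors $\varphi_0(1)$ and $\varphi(1)$ are deterministic.

**(A2)** $\operatorname{Re}D(z)>(1-\iota)/2$ for $|z|\ge1$.

We write $\sigma^2={\rm E}v^2(t)$. A nonzero noise mean can be absorbed into $f$. Condition (A2) is the positive real condition of [1]. Let $\lambda_D<1$ be the infimum of the $\lambda>0$ for which the inequality in (A2) holds on $|z|\ge\sqrt\lambda$. In particular, $\lambda_D=0$ if $D=1$.

Call the system *diffusive* if it has no pole outside the unit circle, its poles on the circle are simple, and $f=0$ whenever $A(1)=0$. Let $m$ then be the number of poles on the circle. Every system belongs to exactly one of the following classes.

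| Class | Description |
|---|---|
| (C1) | diffusive, $m=n_a\ge3$, $n_d=0$, $A(1)\ne0$ |
| (C2) | diffusive, $m\le2$ (this includes all stable systems) |
| (C3) | not diffusive |
| (C4) | diffusive, $m=n_a\ge3$, $n_d=0$, $A(1)=0$ |
| (C5) | diffusive, $m\ge3$, and $m<n_a$ or $n_d\ge1$ |

Below, $c$ and $C$ are positive deterministic constants that may change from line to line, and $C_\omega$ is a finite random constant. The vector $e_f$ is the last coordinate vector.

Consider a diffusive system. Equation (1) makes $\varphi_0(t)$ the state of a linear system driven by $\zeta(t)$. Each pole $\alpha$ on the circle has the eigenvector $p_\alpha=[\alpha^{-1},\dots,\alpha^{-n_a},0,\dots,0]^{\rm T}$. Let $\mathcal E$ be the $m$-dimensional real space of combinations of these vectors. A complementary invariant space is spanned by the stable modes and a fixed point $\bar\psi$ with last entry 1. Accordingly,
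$$\varphi_0(t)=X(t)+\psi(t),\qquad X(t+1)=UX(t)+G\zeta(t),\qquad X(t)\in\mathcal E,\tag{5}$$
where $Up_\alpha=\alpha p_\alpha$ and $\psi(t)-\bar\psi$ is the output of an exponentially stable filter driven by $\zeta$.

For $X=\sum c_\alpha(X)p_\alpha$, call $|c_\alpha(X)|$ the *amplitudes* of $X$, and put $|X|^2=\sum|c_\alpha(X)|^2$. The map $U$ is an isometry for this norm. If all amplitudes of $X^\circ$ are nonzero, Vandermonde's determinant gives
$$\sum_{k=t}^{t+m-1}(s^{\rm T}U^kX^\circ)^2\ge c\|s\|^2\qquad\text{for all }t\text{ and all }s\in\mathcal E.\tag{6}$$
Since $D(\alpha)\neq0$, the transfer function $D/A$ has a pole at each $\alpha$. Hence (6) applies to the column of $G$ that multiplies $v$.

Finally, write
$$X(t+1)=U^t[X(1)+S(t)],\qquad S(t)=\sum_{k=1}^tU^{-k}G\zeta(k).$$
The increments of $S$ are independent and uniformly square integrable. Their covariances have a Cesàro limit, which is positive definite by (6). By the invariance principle, $S(\lfloor sT\rfloor)/\sqrt T$ converges in law to a nondegenerate Brownian motion in $\mathcal E$.

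*Lemma 1:* For a diffusive system with $m\ge3$, and for $\rho\ge1$,
$$P(|c_\alpha(X(t))|\le\rho)\le C\rho/\sqrt t,\qquad \sum_tP(\|X(t)\|\le\rho)\le C\rho^2,\qquad {\rm E}(1+\|X(t)\|)^{-2}\le C/t.\tag{7}$$
Moreover, if events $\mathcal B_t$ satisfy $P(\mathcal B_t)\le Ct^{-\delta}$ for some $\delta>0$, then $\sum_t\mathbf 1_{\mathcal B_t}(1+\|X(t)\|)^{-2}<\infty$ a.s.

**Proof** Esseen's inequality [12] states that every random vector $Z$ in $\mathbb R^m$ satisfies
$$\sup_xP(\|Z-x\|\le\rho)\le C\rho^m\int_{\|s\|\le1/\rho}|{\rm E}e^{is^{\rm T}Z}|\,ds.$$
For small real $s$ we have $|{\rm E}e^{isv(t)}|\le e^{-\sigma^2s^2/4}$. By (6), the characteristic function of $X(t)$ is therefore at most $e^{-ct\|s\|^2}$ in modulus for small $s$ and $t>m$. Thus
$$P(\|X(t)\|\le\rho)\le C(\rho/\sqrt t)^m,\qquad\rho\ge1.$$
The one-dimensional version, applied to $\operatorname{Re}c_\alpha(X(t))$, gives the first bound in (7). Summing over $t$ gives the second.

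Integrating over $\rho$ gives ${\rm E}(1+\|X(t)\|)^{-5/2}\le Ct^{-5/4}$. Hölder's inequality then yields the third bound, and also ${\rm E}[\mathbf 1_{\mathcal B_t}(1+\|X(t)\|)^{-2}]\le Ct^{-1-\delta/5}$. □

## III. THE CONSISTENT CASE

In this section the system is of class (C1). Then $\varphi=\varphi_0$, the space $\mathcal E$ consists of the output coordinates, and $\psi(t)$ is a linear function of $u(t-d),\dots,u(t-d-n_b)$ and 1.

With $V(t)=\|\tilde\theta(t)\|^2$ and $\gamma(t)=\|\varphi(t)\|^2/r(t)\le1$, equation (2) gives
$$V(t)-V(t-1)=\frac{2v(t)e(t)-[2-\gamma(t)]e^2(t)}{r(t)}\le\frac{v^2(t)}{r(t)}.\tag{8}$$
It will turn out that $\sum\gamma(t)/r(t)=\infty$, so the martingale argument of [1] does not apply. Instead we show that over a long block the algorithm dissipates almost all the noise energy that it receives.

We first record some pathwise facts. Since $\zeta(t)$ is independent of $X(t)$, the second bound in (7) gives, for each integer $j\ge1$,
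$$\sum_tP\big(\|X(t)\|\le j(1+\|\zeta(t)\|)\big)\le Cj^2{\rm E}(1+\|\zeta(1)\|)^2<\infty.$$
Hence $1+\|\zeta(t)\|=o(\|X(t)\|)$ a.s. It follows that $|X(t+1)|/|X(t)|\to1$ and $\|\psi(t)\|=o(\|\varphi(t)\|)$. By (3), there is a deterministic $C_0$ such that, a.s.,
$$r(t)\le C_0\|\varphi(t+1)\|^2\quad\text{for all large }t.\tag{9}$$

The *state* at time $T$ is $(\tilde\theta(T),r(T),\varphi(T+1))$. Put $R=\|\varphi(T+1)\|^2$. Call the state *$K$-regular* if

- all amplitudes of $X(T+1)$ are at least $K$;
- $\|\psi(T+1)\|\le\sqrt R/K$;
- $r(T)\le C_0R$.

For a block length $L$, define
$$Y=\max\{R[V(T+L)-V(T)],-K\},\qquad W=\lambda^{-L}\sum_{t=T+1}^{T+L}v^2(t).$$
By (3) and (8), $-K\le Y\le W$.

*Lemma 2:* For each $\varepsilon>0$ there exist $L$ and $K$ such that ${\rm E}[Y|\mathscr F_T]\le-1$ at every $K$-regular state with $V(T)\ge\varepsilon$.

**Proof** Shift time so that $T=0$. The constants $c,C$ in this proof do not depend on $L$. We fix $L$ so large that the right side of (11) below is less than $-1$.

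Suppose that for each $K=1,2,\dots$ some $K$-regular state with $V(0)\ge\varepsilon$ has ${\rm E}Y>-1$. Drive all these states by the same $\zeta(1),\dots,\zeta(L)$. We have $R\to\infty$. Along a subsequence, $X(1)/\sqrt R\to X^\circ$ with $\|X^\circ\|=1$, and $r(0)/R$ converges. Thus, for $1\le t\le L$,
$$\varphi(t)/\sqrt R\to X_t:=U^{t-1}X^\circ,\qquad r(t)/R\to\bar r_t,\qquad c\le\|X_t\|^2\le\bar r_t\le C,$$
and these limits are deterministic.

The innovations solve the triangular system
$$e(t)+\sum_{k=1}^{t-1}\frac{\varphi^{\rm T}(t)\varphi(k)}{r(k)}e(k)=v(t)+g(t),\qquad g(t):=-\varphi^{\rm T}(t)\tilde\theta(0).\tag{10}$$
The vector $g=(g(1),\dots,g(L))$ belongs to the finite-dimensional space of affine functions of $\zeta(1),\dots,\zeta(L)$.

Suppose first that ${\rm E}\|g\|^2\to\infty$ along a subsequence. After normalization, $g$ has a nonzero limit along a further subsequence, so $\|g\|\to\infty$ with positive probability. On that event $\sum e^2(t)\to\infty$ by (10), and $Y\to-\infty$ by (8). Since $Y\le W$, Fatou's lemma gives ${\rm E}Y\to-\infty$, a contradiction.

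Hence ${\rm E}\|g\|^2$ is bounded. For $t\ge n_b+2$,
$$-{\rm E}g(t)=\sum_\alpha\alpha^{t-1}c_\alpha(X(1))\,p_\alpha^{\rm T}\tilde\theta(0)+\bar\psi^{\rm T}\tilde\theta(0).$$
The poles and the number 1 are distinct, so each coefficient of this exponential sum is bounded. The amplitudes tend to infinity. Therefore the $a$-coordinates of $\tilde\theta(0)$ tend to zero, and its $f$-coordinate is bounded. Its $b$-coordinates are bounded because the variance of $g(t)$ is bounded.

Pass to a subsequence along which $\tilde\theta(0)\to(0,b^\circ,f^\circ)$ and $g\to g^\circ$. Then $\|b^\circ\|^2+(f^\circ)^2\ge\varepsilon$, and $g^\circ$ does not depend on the noise. With $B^\circ$ the polynomial with coefficients $b^\circ$,
$$A(z)g^\circ(t)=-A(z)B^\circ(z)u(t-d)-A(1)f^\circ,\qquad t\ge m+n_b+2.$$
Because $A(1)\ne0$, the mean square of this expression is at least $c\varepsilon$.

The limit of $e$ is $e_v+e_g$, where $e_v$ and $e_g$ solve the limiting form of (10) with right sides $v$ and $g^\circ$. They are independent, and $e_v$ has zero mean. Put
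$$N_v(t)=\sum_{k\le t}X_ke_v(k)/\bar r_k,$$
and define $N_g$ in the same way. Fatou's lemma and identity (8), used also for the limiting recursion, give
$$\limsup{\rm E}Y\le{\rm E}\|N_v(L)\|^2-c\sum_{t=1}^L{\rm E}e_g^2(t).$$

By the inequality in (8), $\|N_v(L)\|^2\le C\sum v^2(t)$ for every noise sequence. The linear map $v\mapsto N_v(L)$ thus has squared norm at most $C$, and its rank is at most $m$. Hence ${\rm E}\|N_v(L)\|^2\le Cm\sigma^2$, whatever $L$ is.

Next, $g^\circ(t)=e_g(t)+X_t^{\rm T}N_g(t-1)$ and $A(z)X_t=0$. With $a_0=1$,
$$A(z)g^\circ(t)=A(z)e_g(t)+\sum_{i=0}^ma_iX_{t-i}^{\rm T}[N_g(t-i-1)-N_g(t-m-1)].$$
So $|A(z)g^\circ(t)|\le C\sum_{i=0}^m|e_g(t-i)|$. Combining these estimates,
$$\limsup{\rm E}Y\le C-c\varepsilon(L-m-n_b-1).\tag{11}$$
This contradicts ${\rm E}Y>-1$. □

*Theorem 1:* Assume (A1). For a system of class (C1), the FG algorithm is consistent for every $\lambda\in(0,1)$.

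**Proof** Fix $\varepsilon>0$ and take $L,K$ from Lemma 2. Let $V_k,R_k,Y_k,W_k$ be the above quantities at $T=kL$. Let $I_k$ indicate that the state at that time is not $K$-regular. By Lemma 1, (9) and $\|\psi\|=o(\|\varphi\|)$,
$$\sum_kI_k/R_k<\infty\quad\text{a.s.}$$

We also have $\sum1/R_k=\infty$ a.s. Indeed, ${\rm E}R_k\le Ck$, so Fatou's lemma gives $\liminf_nn^{-2}\sum_{n<k\le2n}R_k<\infty$. Since
$$\sum_{n<k\le2n}\frac1{R_k}\ge\frac{n^2}{\sum_{n<k\le2n}R_k},$$
the Cauchy criterion fails.

Define
$$h(x)=\log[1+(x-\varepsilon)_+^3],\qquad\chi(s)=\min(s^2,\sqrt s).$$
The function $h''$ is bounded, and $0\le h'(x)\le C/(1+x)$ for $x\ge0$. Consequently,
$$h(x+s)\le h(x)+h'(x)s+C\chi(|s|)\qquad(x\ge0,\ s\ge-K).$$
Apply this with $x=V_k$ and $s=Y_k/R_k$. Since $h$ is nondecreasing and $h'=0$ on $[0,\varepsilon]$, Lemma 2 gives
$${\rm E}[h(V_{k+1})|\mathscr F_{kL}]\le h(V_k)-\frac{h'(V_k)}{R_k}+\frac{CI_k}{R_k}+C\,{\rm E}\Big[\chi\Big(\frac{K+W_k}{R_k}\Big)\Big|\mathscr F_{kL}\Big].$$

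By (7), the expected number of $k$ with $R_k<2^{j+1}$ is at most $C2^j$. Hence, for $w\ge1$,
$$\sum_k{\rm E}\chi(w/R_k)\le C\sum_{j\ge0}2^j\chi(w2^{-j})\le Cw.$$
The $W_k$ are identically distributed and integrable, and $W_k$ is independent of $R_k$. So the last term of the recursion is summable a.s., and $W_k/R_k\to0$ a.s.

The Robbins–Siegmund theorem [13] states the following for nonnegative adapted sequences: if ${\rm E}[H_{k+1}|\mathscr G_k]\le H_k-A_k+B_k$ and $\sum B_k<\infty$ a.s., then $H_k$ converges and $\sum A_k<\infty$ a.s. Thus $h(V_k)$ has a finite limit and $\sum h'(V_k)/R_k<\infty$.

A positive limit would keep $h'(V_k)$ away from zero, contradicting $\sum1/R_k=\infty$. Hence $\limsup V_k\le\varepsilon$. Within a block, $V(t)\le V_k+W_k/R_k$. Since $\varepsilon$ is arbitrary, $V(t)\to0$ a.s. □

## IV. GAINS THAT ARE TOO LARGE OR TOO SMALL

We begin with a bound valid on the event $\{\hat\theta(t)\to\theta\}$. The vectors $\varphi$ and $\varphi_0$ differ only by lags of $\xi$. On this event, the second equation in (4) is therefore a vanishing perturbation of the stable recursion $1/D$. So for a deterministic $\tau<1$,
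$$|\xi(t)|\le C_\omega\Big[\tau^t+\sum_{s\le t}\tau^{t-s}\|\tilde\theta(s-1+\iota)\|\,\|\varphi_0(s)\|\Big].\tag{12}$$

*Theorem 2:* Assume (A1) and (A2). For a system of class (C2), $P(\hat\theta(t)\to\theta)=0$ for every $\lambda\in(0,1)$ and every $\hat\theta(0)$.

**Proof** Choose $\delta>0$ with $P(|v(t)-x|\ge\delta)\ge\delta$ for all real $x$. Both $r(t)$ and $e(t)-v(t)$ are $\mathscr F_{t-1}$ measurable. Suppose that $r(t)\le K$ infinitely often. By the conditional Borel–Cantelli lemma, the increments $e(t)/r(t)$ of $\hat f$ then have size at least $\delta/K$ infinitely often. Hence convergence of $\hat\theta(t)$ forces $r(t)\to\infty$ a.s.

On the other hand, (3), (5) and (12) show that on $\{\hat\theta(t)\to\theta\}$,
$$r(t+1)\le C_\omega[1+|S(t)|^2+J(t)],\qquad J(t):=\sum_{k=1}^t\tau_1^{t-k}\|\zeta(k)\|^2,\tag{13}$$
for a deterministic $\tau_1<1$. Put $K=1+2\sup_t{\rm E}J(t)$. It suffices to show that a.s. $|S(t)|\le1$ and $J(t)\le K$ hold together infinitely often. We adapt the classical counting proof of recurrence [14].

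Suppose not. Then for some $n$, with probability $p>0$, no $t\ge n$ satisfies both inequalities. Fix a set of diameter at most 1 in $\mathcal E$. Call $t$ a *visit* if $S(t)$ lies in this set and $J(t)\le K$.

After a stopping time $s$ we have
$$|S(s+t)-S(s)|=|S'(t)|,\qquad J(s+t)\ge J'(t),$$
where $(S',J')$ is an independent copy of $(S,J)$. So after any visit, with conditional probability at least $p$, there is no visit $n$ or more steps later. The expected number of visits is thus at most $n/p$. Covering a ball by such sets gives
$$\sum_tP(|S(t)|\le\rho,\ J(t)\le K)\le C\rho^m\le C\rho^2,\qquad\rho\ge1.$$

Now $S(t)/\sqrt t$ converges in law to a nondegenerate Gaussian vector $N$. Up to a term vanishing in probability, $J(t)$ depends only on the last $\lfloor\sqrt t\rfloor$ increments, and these are negligible in $S(t)/\sqrt t$. Taking $t=\lfloor s\rho^2\rfloor$ and using Markov's inequality and Fatou's lemma,
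$$\liminf_{\rho\to\infty}\rho^{-2}\sum_tP(|S(t)|\le\rho,\ J(t)\le K)\ge\frac12\int_0^\infty P(\sqrt s\,|N|<1)\,ds.$$
The integral is infinite for $m\le2$, a contradiction. □

For stable $A$, this proof needs only $\liminf J(t)<\infty$. It therefore also covers every deterministic input of bounded average power, however exciting.

The next lemma detects directions in which the estimate cannot move enough.

*Lemma 3:* Let $n_d=0$ and $0<\lambda\le1$. Suppose that a.s. there are vectors $n(t)$, not necessarily adapted, with
$$\sum_t\|n(t+1)-n(t)\|<\infty,\qquad n(t)\to e_f,\qquad\sum_t\frac{[n^{\rm T}(t)\varphi(t)]^2}{r(t)}<\infty.$$
Then $P(\hat\theta(t)\to\theta)=0$ for Lebesgue almost every $\hat\theta(0)$.

**Proof** Let $\Phi(t,T)$ be the ordered product of the invertible matrices $I-\varphi(s)\varphi^{\rm T}(s)/r(s)$ for $T<s\le t$. Put $x(t)=\Phi(t,T)e_f$. Then $\|x(t)\|\le1$ and $\sum_{t>T}[\varphi^{\rm T}(t)x(t-1)]^2/r(t)\le1$. Also,
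$$n^{\rm T}(t+1)x(t)-n^{\rm T}(t)x(t-1)=[n(t+1)-n(t)]^{\rm T}x(t)-\frac{n^{\rm T}(t)\varphi(t)\,\varphi^{\rm T}(t)x(t-1)}{r(t)}.$$
Sum over $t$ and use the Cauchy–Schwarz inequality. For large $T$, we obtain $n^{\rm T}(t+1)x(t)\ge1/2$ for all $t\ge T$. Hence $\Phi(t,0)\not\to0$.

Two runs on the same data differ by $\Phi(t,0)$ times their initial difference. So the initial estimates leading to $\theta$ lie in a proper affine subspace, and Fubini's theorem finishes the proof. □

*Theorem 3:* Assume (A1) and (A2). For systems of class (C3) or (C4), the algorithms are inconsistent for every $\lambda\in(0,1]$. For class (C1), the SG algorithm ($\lambda=1$) is inconsistent.

**Proof** *Class (C1), $\lambda=1$.* We have $1/r(t)\le t^{-2}\sum_{s\le t}\|\varphi(s)\|^{-2}$, whose expectation is $O(t^{-2}\log t)$ by (7). Apply Lemma 3 with $n(t)=e_f$.

*Class (C4).* Write $Z(t)=[A(z)/(1-z^{-1})]y(t-1)=w^{\rm T}\varphi(t)$, with $w$ constant. Since $f=0$,
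$$Z(t+1)-Z(t)=B(z)u(t-d)+v(t).$$
Call the block $k^3\le t<(k+1)^3$ *good* if $|Z(k^3)|\ge k^{11/8}$ and $|Z(t)-Z(k^3)|\le k^{5/4}$ throughout the block. Esseen's inequality and Doob's maximal inequality show that a block is bad with probability $O(k^{-1/8})$.

Set $n(t)=e_f-w/Z(k^3)$ on good blocks and $n(t)=e_f$ on bad blocks. The total variation is at most $C\sum k^{-11/8}$. Moreover, $[n^{\rm T}\varphi]^2\le k^{-1/4}$ on good blocks, and it equals 1 on bad blocks. Lemma 1 verifies the last hypothesis of Lemma 3.

*Class (C3).* Let $\varphi_s(t)$ be $\varphi(t)$ without its noise entries. We first show that
$$\sum_t\|\varphi_s(t)\|^{-2}<\infty\quad\text{a.s.}\tag{14}$$
For a pole $\alpha$ of multiplicity at least $j$, put $Z_j(t)=[A(z)/(1-\alpha z^{-1})^j]y(t)$. Then $1+|Z_j(t)|\le C\|\varphi_s(t+1)\|$, and $(1-\alpha z^{-1})^jZ_j(t)$ equals the right side of (1). There are three cases.

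1. If $\alpha=1$ and $f\ne0$, then $Z_1(t)/t\to f$ a.s., which gives (14).

2. If $|\alpha|>1$, then $\alpha^{-t}Z_1(t)$ converges to $D(\alpha)\sum_{k\ge1}\alpha^{-k}v(k)$ plus a term independent of $v$. By Lévy's theorem [15], a convergent series of independent variables has no atom if the product of their largest atom masses is zero. So the limit is a.s. nonzero, which gives (14).

3. If $|\alpha|=1$ and $\alpha$ is repeated, the coefficient of $v(t-k)$ in $Z_2(t)/D(\alpha)$ is $\alpha^k(k+\text{const})$ for $n_d\le k<t$. The real parts of these coefficients are $O(k)$, and their squares over $k<l$ sum to at least $cl^3$ for large $l$. Use the terms with $k<\min(t,c/|s|)$. For large $t$ and $|s|\le t^{-1/4}$, the characteristic function of $\operatorname{Re}[Z_2(t)/D(\alpha)]$ is then bounded by $e^{-cs^2t^3}+e^{-ct^{1/4}}$. Esseen's inequality gives $P(|Z_2(t)|\le\rho)\le C\rho t^{-3/2}$ for $\rho\ge t^{1/4}$. Hence ${\rm E}(1+|Z_2(t)|)^{-2}\le Ct^{-5/4}$, which gives (14).

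If $n_d=0$, apply Lemma 3 with $n(t)=e_f$.

If $n_d\ge1$, take $\hat\theta(0)=Me_f$ and let $M\to\infty$. Let $\theta'$ be $\theta$ with its $d_i$ entries set to zero, so that $y=\varphi^{\rm T}\theta'+D(z)v$. Identity (8) holds for $\|\hat\theta-\theta'\|^2$ with $D(z)v$ in place of $v$. It gives
$$\sum_t\frac{e^2(t)}{r(t)}\le2\|\hat\theta(0)-\theta'\|^2+4\sum_t\frac{[D(z)v(t)]^2}{r(t)}.$$
Since $\varphi_s(t)$ is $\mathscr F_{t-1}$ measurable, (14) implies $\sum v^2(t)\|\varphi_s(t)\|^{-2}<\infty$ a.s. Also $r(t)\ge\lambda^i\|\varphi_s(t-i)\|^2$. So the last sum is bounded independently of $M$, and $\sum e^2/r=O(M^2)$.

The number $r(1)>1$ does not depend on $M$. Therefore $\hat f(1)=M[1-1/r(1)]+O(1)$ and $|q(1)|\to\infty$. For $t\ge2$ we have $r(t)\ge\lambda^{t-2}q^2(1)$, so (14) and dominated convergence give $\sum_{t\ge2}1/r(t)\to0$. By the Cauchy–Schwarz inequality,
$$\sup_t|\hat f(t)-\hat f(1)|\le\sum_{t\ge2}|e(t)|/r(t)=o(M)\quad\text{a.s.}$$
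Thus $P(\hat\theta(t)\to\theta)\to0$ as $M\to\infty$. □

## V. THE BIAS CAUSED BY NOISE DYNAMICS AND STABLE POLES

Let the system be of class (C5), and put $\mu=1-\lambda$. If $n_d=0$, we take $\iota=0$. The symbol $\langle\cdot\rangle$ denotes the average over $T<t\le2T$.

We will compare the algorithm with one whose large regressors are deterministic. Choose $X^\circ\in\mathcal E$ with all amplitudes nonzero, and put $X_t=U^{t-1}X^\circ$ for all integers $t$. Normalize $X^\circ$ so that $\|X_t\|^2$ has time average 1. Define
$$\bar r_t=\sum_{j\ge0}\lambda^j\|X_{t-j}\|^2,\qquad w_t=\begin{cases}1/\bar r_t,&\iota=0,\\1/(\lambda\bar r_{t-1}),&\iota=1.\end{cases}$$
The *frozen system*, with $\bar x(t)\in\mathcal E$, is
$$\bar x(t)=\bar x(t-1)+w_tX_t\bar q(t),\qquad\bar q=v+\bar\xi,\qquad D(z)\bar\xi(t)=-X_t^{\rm T}\bar x(t-1+\iota).\tag{15}$$
It satisfies
$$\|\bar x(t)\|^2-\|\bar x(t-1)\|^2=-2w_t\bar q(t)D(z)\bar\xi(t)+(1-2\iota)w_t^2\|X_t\|^2\bar q^2(t).\tag{16}$$

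*Lemma 4:* For $\lambda\in(\lambda_D,1)$, system (15) is uniformly exponentially stable.

**Proof** We use the usual passivity argument [16] with exponential weights. Set $v=0$, start at any time, and let $H$ be the squared norm of the initial state. Put $\nu=(1-\iota)/2$.

On $|z|=\sqrt\lambda$ we have $\operatorname{Re}D\ge\nu+c$. By Parseval's identity, all partial sums of $\lambda^{-t}\xi\,[D(z)-\nu-c]\xi$ are nonnegative for any sequence $\xi$ that starts from rest. The weights $\lambda^tw_t$ are nonincreasing. Summation by parts, with the initial lags included in the sequence, gives
$$\sum w_t\bar\xi D(z)\bar\xi\ge(\nu+c)\sum w_t\bar\xi^2-CH.$$
If $\iota=0$, then $w_t\|X_t\|^2\le1$. So in both cases (16) yields $\sum\bar\xi^2\le CH$.

By (15), the same bound holds for the squares of $X_t^{\rm T}\bar x(t)$ and of the increments of $\bar x$. By (6), $\sum\|\bar x\|^2\le CH$. For a linear system, such a bound, uniform in the starting time, implies uniform exponential stability. □

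From now on, (15) runs for $t>T$, with $\bar x$, $\bar\xi$ and $\bar q$ equal to zero for $t\le T$. We choose a test signal as follows.

- If $n_d\ge1$, take $\ell(t)=q(t-k)$ and $\bar\ell(t)=\bar q(t-k)$ for some $1\le k\le n_d$.
- If $n_d=0$, choose a pole $a$ with $|a|<1$ and take $\ell(t)=\bar\ell(t)=[A(z)/(1-az^{-1})]y(t-1)$.

In both cases $\ell(t)$ is a fixed, possibly complex, linear function of $\varphi(t)$. Define
$$\beta_T(\lambda)=\langle w_t\,{\rm E}\,\bar\ell(t)\bar q(t)\rangle.$$

*Lemma 5:* One can choose $X^\circ$, $\ell$ and a sequence $T\to\infty$ along which $\beta_T$ converges on $(\lambda_D,1)$ to an analytic function $\beta$ that has no zeros near 1.

**Proof** The coefficients of (15) are analytic in $\lambda$, uniformly in $t$. Uniform exponential stability persists under small perturbations. So the $\beta_T$ are analytic and locally uniformly bounded on a complex neighborhood of $(\lambda_D,1)$, and Montel's theorem gives a convergent subsequence. It remains to estimate $\beta_T$ for small $\mu$. We omit terms that vanish as $T\to\infty$.

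Let $e^{i\omega}$ be a pole. Take $X^\circ$ within distance $\eta$ of a normalized vector that involves only the poles $e^{\pm i\omega}$. Put $\delta=\eta+\sqrt\mu$. The constants below are independent of $\eta$ and $\mu$. Since $\|X_t\|^2-1$ is a trigonometric sum without constant term, $w_t=\mu+O(\mu^2)$. Also,
$$\langle X_{t+j}^{\rm T}X_t\rangle=\cos j\omega+O(\eta),\qquad X_{t+j}+X_{t-j}-2\cos(j\omega)X_t=O(\eta).\tag{17}$$

*Suppose that $n_d=0$.* The coefficient of $v(t-j)$ in $\ell(t)$ is $a^{j-1}$. In $\bar q(t)$ it is $-\mu X_t^{\rm T}X_{t-j}+O(j\mu^2)$. Hence
$$\beta_T=-\mu^2\sigma^2\Big[\frac{\cos\omega-a}{1-2a\cos\omega+a^2}+O(\delta)\Big].\tag{18}$$

*Suppose that $n_d\ge1$.* Sum (16), using $\sum\bar\xi D(z)\bar\xi\ge c\sum\bar\xi^2$. For small $\mu$ and every noise sequence, this gives $\|\bar x(t)\|^2\le C\mu\sum_{T<s\le t}v^2(s)$. The rank argument of Lemma 2 then gives ${\rm E}\|\bar x(t)\|^2\le C\mu$. Thus, in $L^2(P)$ and uniformly in $t$,
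$$\bar\xi(t)=O(\sqrt\mu),\qquad\bar x(t)-\bar x(t-1)=O(\mu).$$
By (15), (17) and the stability of $1/D$, for $j\le n_d$,
$$\bar\xi(t+j)+\bar\xi(t-j)-2\cos(j\omega)\bar\xi(t)=O(\delta\sqrt\mu).$$
So the covariances $\Gamma_j=\langle{\rm E}\bar\xi(t)\bar\xi(t-j)\rangle$ satisfy $\Gamma_j=\Gamma_0\cos j\omega+O(\delta\mu)$.

Next, average the identity
$$\|\bar x(t)\|^2-\|\bar x(t-1)\|^2=2w_t\bar q(t)X_t^{\rm T}\bar x(t-1)+w_t^2\|X_t\|^2\bar q^2(t).$$
Here $v(t)$ is independent of $\bar x(t-1)$, and $X_t^{\rm T}\bar x(t-1)=-D(z)\bar\xi(t)+O(\mu)$. With $d_0=1$, we get $2\sum_jd_j\Gamma_j=\mu\sigma^2+O(\mu^{3/2})$. Therefore
$$\Gamma_k=\mu\sigma^2[\kappa\cos k\omega+O(\delta)],\qquad\kappa:=\frac1{2\operatorname{Re}D(e^{i\omega})}.$$

A unit noise impulse at time $s$ gives $\bar x(s+j)=\mu X_s+O(\mu^2)$ for $0\le j\le n_d$. Hence $\langle{\rm E}\bar\xi(t)v(t-k)\rangle=-\mu\sigma^2[H_k+O(\delta)]$, where
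$$\sum_kH_kz^{-k}=\frac{Q(z)}{D(z)},\qquad Q(z):=\sum_{j\ge1-\iota}\cos(j\omega)z^{-j}.$$
Since ${\rm E}\bar q(t)\bar q(t-k)={\rm E}\bar\xi(t)\bar\xi(t-k)+{\rm E}\bar\xi(t)v(t-k)=O(\mu)$, we obtain
$$\beta_T=\mu^2\sigma^2[\kappa\cos k\omega-H_k+O(\delta)].\tag{19}$$

We now show that the leading term can be made nonzero. Because $m\ge3$, the quantity $x=\cos\omega$ takes two distinct values $x_1,x_2$ at the poles, with $|x_1x_2|<1$. This settles (18). For (19) with $\iota=0$, take $k=1$. The leading term is $(\kappa-1)x$, and $\kappa<1$ by (A2).

For $\iota=1$, suppose that the leading term vanishes for all $k\le n_d$ at both $x_1$ and $x_2$. Then $Q/D\equiv1-\kappa+\kappa Q$ modulo $z^{-n_d-1}$. Since $Q=(1-xz^{-1})/(1-2xz^{-1}+z^{-2})$, this means
$$\frac1D\equiv\kappa+\frac{1-\kappa}Q=1+(1-\kappa)[-xz^{-1}+(1-x^2)z^{-2}+\cdots].$$

- If $n_d\ge2$, the vector $(1-\kappa)(x,1-x^2)$ is the same at $x_1$ and $x_2$. The two vectors $(x_i,1-x_i^2)$ have determinant $(x_1-x_2)(1+x_1x_2)\ne0$. So $\kappa=1$ at both points. Then $D=1$, which gives $\kappa=1/2$, a contradiction.
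- If $n_d=1$, then $d_1=(1-\kappa)x$ and $\kappa=1/[2(1+d_1x)]$. Thus $2d_1x^2+(1-2d_1^2)x-2d_1=0$. This equation has either the single root 0 or two roots with product $-1$, again a contradiction.

Choose $\omega$ and $\ell$ with a nonzero leading term, and then fix $\eta$ small. Now (18) or (19) shows that $\beta\ne0$ for all small $\mu$. □

*Theorem 4:* Assume (A1) and (A2). For a system of class (C5), there is a set $\Lambda$ with no accumulation point in $(\lambda_D,1]$ such that $P(\hat\theta(t)\to\theta)=0$ for every $\lambda\in(\lambda_D,1)\setminus\Lambda$ and every $\hat\theta(0)$.

**Proof** Let $\Lambda$ be the zero set of $\beta$. Fix $\lambda\in(\lambda_D,1)\setminus\Lambda$, and let $T$ run through the sequence of Lemma 5. For small $\varepsilon>0$, define
$$\mathcal C=\{\hat\theta(t)\to\theta\},\qquad\mathcal G_T=\{\|X(t)/\sqrt T-X_t\|\le\varepsilon\text{ for }T/2\le t\le2T\}.$$
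Brownian motion stays near $X^\circ$ on $[1/2,2]$ with positive probability. The first $n$ increments do not affect the scaling limit, and $\mathcal C$ can be approximated by events in $\mathscr F_n$. So for some $p>0$,
$$\liminf_TP(\mathcal G_T\cap\mathcal C)\ge pP(\mathcal C).\tag{20}$$

We work on $\mathcal G_T\cap\mathcal C$. The constants in $O(\cdot)$ are deterministic and independent of $\varepsilon$, and $o(1)$ terms tend to zero a.s.

By (A1), we have $\max_{t\le2T}\|\psi(t)\|=o(\sqrt T)$, the averages $\langle\|\psi\|^2\rangle$ are bounded, and $\varphi_0(t)$ grows at most linearly. By (12), $\xi(t)=o(\sqrt T)$ uniformly for $2T/3\le t\le2T$. Consequently, for large $T$ and $T<t\le2T$,
$$\varphi(t)/\sqrt T=X_t+O(\varepsilon),\qquad T/r_\iota(t)=w_t+O(\varepsilon).$$

Let $x(t)$ be $\sqrt T$ times the orthogonal projection of $\tilde\theta(t)$ onto $\mathcal E$. Then (4) becomes
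$$\begin{aligned}x(t)&=x(t-1)+w_tX_tq(t)+O(\varepsilon|q(t)|),\\D(z)\xi(t)&=-X_t^{\rm T}x(t-1+\iota)+O(\varepsilon\|x(t-1+\iota)\|)+o(1)\Big[\|\psi(t)\|+\sum_{i=1}^{n_d}|\xi(t-i)|\Big].\end{aligned}$$
This is a perturbation of (15), and its state at time $T$ is $o(\sqrt T)$.

By Lemma 4, system (15) has a finite $\ell^2$ gain from its initial state and additive disturbances to its solution. For small $\varepsilon$ the perturbations can be absorbed, which gives $\langle\|x\|^2+\xi^2\rangle\le C$ for large $T$. Applying the same gain to the difference of the two systems gives
$$\langle(q-\bar q)^2\rangle\le C\varepsilon^2+o(1).$$

Apply the linear function that defines $\ell$ to $\hat\theta(2T)-\hat\theta(T)$. By (4) and the Cauchy–Schwarz inequality, the result is
$$\sum_{t=T+1}^{2T}\frac{\ell(t)q(t)}{r_\iota(t)}=\langle w_t\bar\ell(t)\bar q(t)\rangle+O(\varepsilon)+o(1).\tag{21}$$
The left side tends to zero on $\mathcal C$.

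The average on the right tends to $\beta(\lambda)$ in probability. To see this, note that $\bar\ell$ and $\bar q$ are filters of $\zeta$ with uniformly exponentially decaying coefficients, up to a bounded deterministic term. Truncating the filters leaves averages of finitely dependent, uniformly integrable variables, which obey the weak law of large numbers.

Choose $\varepsilon$ so that the $O(\varepsilon)$ term in (21) is less than $|\beta(\lambda)|/2$. Then $P(\mathcal G_T\cap\mathcal C)\to0$, and (20) gives $P(\mathcal C)=0$. □

Theorems 1–4 combine into the following criterion.

*Corollary 1:* For each system satisfying (A1) and (A2), there is $\lambda_0<1$ such that, for every $\lambda\in(\lambda_0,1)$, the FG algorithm is consistent if and only if $n_d=0$, $n_a\ge3$, and the poles are distinct points of the unit circle different from 1. Outside class (C5) one can take $\lambda_0=0$.

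## VI. EXAMPLE

Under (A1), consider
$$y(t)+y(t-n)=b\,u(t-1)+f+v(t),$$
with all $n$ autoregressive coefficients estimated. The poles are the $n$ roots of $z^n=-1$. Table I lists the conclusions for this model and for three small changes to it.

**TABLE I. Behavior of algorithm (2)–(3)**

| Model | $\lambda$ | Conclusion | Theorem |
|---|---|---|---|
| $n=1,2$ | $(0,1)$ | a.s. fails to converge to $\theta$ | 2 |
| $n\ge3$ | $(0,1)$ | consistent | 1 |
| $n\ge3$ | $1$ | inconsistent | 3 |
| $n\ge3$, with $A=1-z^{-n}$ instead | $(0,1]$ | inconsistent | 3 |
| $n\ge3$, with one superfluous $a$-coefficient | $(0,1)$, except isolated values | a.s. fails to converge to $\theta$ | 4 |
| $n\ge3$, with one superfluous $d$-coefficient | $(0,1)$, except isolated values | a.s. fails to converge to $\theta$ | 4 |

For $n\ge3$, forgetting is thus what makes the algorithm consistent, and one unnecessary lag can destroy this property.

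The system simulated in [1] is stable and has a strictly positive real $D(z)$. Under (A1), Theorem 2 shows that the residual based algorithm (2)–(3) a.s. fails to converge to its parameters for every $\lambda\in(0,1)$, including the value $0.92$ used there.

## VII. CONCLUSIONS

For i.i.d. input and noise of finite variance, under the positive real conditions of [1], we have determined exactly which ARMAX systems are consistently identified by the FG algorithms when $\lambda$ is near 1. The classification holds for every $\lambda\in(0,1)$ except in class (C5). In that class we have not decided the range $\lambda\le\lambda_D$ or the possible isolated values in $\Lambda$. The convergence rate in Theorem 1 and its extension to martingale difference noise also remain open.
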